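# The Complexity of Change Point Detection and Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the least squares fit of $N$ observations by a signal with at most $s$ segments and at most $k$ distinct levels. For scalar data, either constraint alone is handled exactly by dynamic programming. With both, the complexity was unknown and the best guarantee was a factor of $5$. We show that the scalar problem is NP-hard, even to approximate within $1+c/\ln N$. We then give, in every fixed dimension, a deterministic algorithm that respects both budgets and comes within $1+\varepsilon$ of the optimum in time $N^{2^{\mathrm{poly}(1/\varepsilon)}}$. Under the exponential time hypothesis, the double exponential cannot be avoided. Both results carry over to the approximate maximum a-posteriori (MAP) criterion of Mazhar, Rojas, Fischione and Hesamzadeh, for which the algorithm loses only an $\varepsilon$ fraction of the penalty. Finally, we derive an oracle inequality with leading constant $1+\varepsilon$.

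## 1 Introduction

Many time series move among a limited number of regimes and return to each of them repeatedly. Copy numbers along a genome, price regimes in a market and speakers in a recording are familiar examples. Describing such data takes two decisions: where the changes occur, and which segments belong together.

Mazhar et al. (2019) treat these decisions as one model selection problem over partitions. They derive an approximate MAP criterion and prove an oracle inequality for its exact minimizer. They regard this minimization as computationally hard, without a proof, and replace it by a two-pass dynamic program that segments first and clusters afterwards. This leaves a basic question: how closely can an efficient algorithm approach the estimator that the theory describes?

The underlying least squares problem was introduced by Gionis and Mannila (2003) as $(k,h)$-segmentation. They proved that segmenting and then clustering has ratio $\sqrt5$ for the $L_2$ error of scalar data, that is, $5$ for the squared error. They also obtained constant ratios in higher dimension and showed that the general problem is NP-hard. That hardness comes from multivariate clustering and says nothing about scalar data. To our knowledge the scalar case has remained open, and no approximation scheme is known in any dimension.

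Two other lines of work are related. The first fits recurring levels by alternating minimization, without a global guarantee (Juang and Rabiner, 1990; Bemporad et al., 2018), or studies their recovery under a hidden Markov model (Kaddouri and Ndaoud, 2026). The second concerns $k$-means, which is the case $s=N$. That problem has approximation schemes in fixed dimension (Cohen-Addad et al., 2016; Friggstad et al., 2016). From this literature we borrow the shifted quadtree (Arora et al., 1998) and the idea of opening the badly cut centers of a rough solution (Cohen-Addad et al., 2021). These methods assign each point to its nearest center. A budget on segments couples the assignments through time, and most of our work goes into undoing this coupling.

**Main contribution**: We settle the approximability of joint change point detection and clustering.

- In every fixed dimension there is a polynomial time approximation scheme that exceeds neither budget (Theorem 4.2).
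- The criterion of Mazhar et al. can be minimized in polynomial time up to $\varepsilon$ times its penalty (Theorem 5.1).
- Both problems are NP-hard for scalar data, even within a factor $1+c/\ln N$ (Theorem 6.1). Under the exponential time hypothesis, our doubly exponential dependence on $1/\varepsilon$ is therefore necessary.

The restriction to fixed dimension is also necessary, since $k$-means is APX-hard in unbounded dimension (Awasthi et al., 2015).

**Structure of the paper**: Section 2 states the two optimization problems and Section 3 collects preliminaries. Section 4 develops the approximation scheme. Section 5 applies it to model selection and estimation, and Section 6 gives the lower bounds. The longer proofs are in the appendix.

## 2 Problem formulation

Let $y_1,\dots,y_N\in\mathbb R^p$, where $N\ge2$ and $p$ is fixed. The *segments* of a signal $f\in(\mathbb R^p)^N$ are the maximal intervals on which it is constant, and its *levels* are its distinct values. Let $\mathcal S(s,k)$ be the set of signals with at most $s$ segments and at most $k$ levels. Our first problem is to find a signal attaining

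$$\mathrm{OPT}(s,k)=\min_{f\in\mathcal S(s,k)}\|y-f\|^2, \tag{2.1}$$

where $s,k\le N$ are part of the input.

The second problem has $p=1$. A *model* $m$ is a partition of $\{1,\dots,N\}$ into $d'_m+1$ clusters, whose maximal intervals form $d''_m+1$ segments. The fit $\hat f_m$ replaces $y$ by its mean on each cluster. With its prior written out, the criterion of Mazhar et al. (2019) is

$$\mathrm{Crit}(m)=\|y-\hat f_m\|^2+\sigma^2K\,\mathrm{pen}(m), \tag{2.2}$$

$$\mathrm{pen}(m)=2\ln\Big[B_N\,S(d''_m,d'_m)\tbinom{N}{d''_m}\Big]+2d'_m+2d''_m+(d'_m+1)\ln\frac{N}{\max(d'_m,1)} .$$

Here $\sigma^2$ is the noise variance, $K>0$ is a tuning parameter, $B_N\in[1,2]$ is a normalizing constant, and $S$ denotes the Stirling numbers of the second kind. The maximum only serves to define the penalty of the constant model.

Inputs are rational, and our running times omit a factor polynomial in the input length.

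## 3 Preliminaries and notation

We write $|\cdot|$ for the Euclidean norm and for cardinality, and $\rho(z,L)$ for the distance from a point to a set. For an interval $J$, let $\|f\|_J^2=\sum_{t\in J}|f_t|^2$ and let $\bar f_J$ be the mean of $f$ on $J$. The change points of $f$ form the set $\mathcal C(f)=\{t:f_t\ne f_{t+1}\}$, and $\mathrm{seg}(f)=|\mathcal C(f)|+1$. The letters $C,c$ denote positive constants that depend only on $p$ and may change from line to line.

The *first pass at price* $\lambda>0$ is a minimizer $g=g_\lambda$ of $\|y-g\|^2+\lambda\,\mathrm{seg}(g)$. Dynamic programming finds one in polynomial time (Bellman, 1961; Jackson et al., 2005). We denote its segments by $A_1,\dots,A_n$, their last points by $t_i$, and their values by $a_i=\bar y_{A_i}$.

**Lemma 3.1.** *The first pass has the following properties.*

(a) $\min(|A_i|,|A_{i+1}|)\,|a_i-a_{i+1}|^2\ge\lambda$.

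(b) $|J|\,|\bar y_J-\bar g_J|^2\le2\lambda$ *for every interval $J$. Hence $|\langle y-g,u\rangle|\le\sqrt{2\lambda\,\mathrm{seg}(u)}\,\|u\|$ for every signal $u$.*

(c) *If $J$ is a prefix of $A_{i+1}$, then $|\bar y_J-a_{i+1}|\le|\bar y_J-a_i|$. The reverse inequality holds if $J$ is a suffix of $A_i$.*

*Proof.* Compare $g$ with the signal obtained by (a) merging two segments, (b) adding $\bar y_J-\bar g_J$ on $J$, or (c) moving a change point across $J$. The second part of (b) follows from the Cauchy–Schwarz inequality. ∎

**Example 1.** *Let $y$ consist of $0,4,10$, followed by $h$ zeros and $h$ sevens, and take $s=4$, $k=2$. The best segmentation into four parts merges $0$ with $4$. Clustering it gives a residual that tends to $25$ as $h\to\infty$. Merging $4$ with $10$ instead gives residual $18$, because the level $7$ is needed anyway. Thus the best change points depend on the levels used elsewhere.*

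For $1\le b\le a$ we will use the bounds

$$b^{a-b}\le S(a,b)\le\tbinom ab b^{a-b},\qquad S(a,b-1)\le\tbinom b2S(a,b),\qquad 1\le \frac{S(a+1,b)}{S(a,b)}\le b^2. \tag{3.1}$$

For the first, fix the least element of each class and distribute the others. For the second, merge two classes. The third then follows from $S(a+1,b)=bS(a,b)+S(a,b-1)$.

## 4 Multiscale dynamic programming for change point detection and clustering

Once the set $L$ of levels is known, (2.1) is a shortest path problem. To find $L$, we cut time into regions that can be fitted independently and on which $g$ stays near one value. Each region then needs to know $L$ precisely near that value and only roughly far from it. This allows a dynamic program over the space of values.

Given $\varepsilon\in(0,1/2]$, set

$$q=\lceil\varepsilon^{-3}\rceil,\qquad M=2^{\lceil\varepsilon^{-2}\rceil},\qquad R=\varepsilon^{-3}qM(16qM)^q .$$

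Let $\eta$ be the largest power of two not exceeding $\varepsilon/R$, and let $H=\lceil\log_2(N\eta^{-3})\rceil$.

**Blocks and windows.** For $i<j$ put

$$b_{ij}=\max\Big\{\sum_{i<l<j}|A_l|,\ \frac{\lambda}{|a_i-a_j|^2}\Big\}\in(0,\infty].$$

Call the pair $(i,j)$ *strong* if $4Mb_{ij}\le\min(|A_i|,|A_j|)$.

Given an offset $o\in\{0,\dots,q-1\}$, divide the indices $1,\dots,n$ into groups by a *cut* after each $i<n$ with $i\equiv o \pmod q$. In each group, start with $i_0$ equal to the first index. Find the smallest $j$ in the group for which some pair $(i,j)$ with $i\ge i_0$ is strong, and take the largest such $i$. Call $\{i_0,\dots,i\}$ a *run* and $(i,j)$ a *bridge*, and restart from $i_0=j$. When no such $j$ exists, the remaining indices of the group form a run.

Given $\theta\in[1,M]$, the *window* $W$ of a bridge $(i,j)$ consists of the last $\lfloor\theta b_{ij}\rfloor$ points of $A_i$, the first $\lfloor\theta b_{ij}\rfloor$ points of $A_j$, and all points between them. It may be empty, and

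$$|W|\le3\theta b_{ij}\le\tfrac34\min(|A_i|,|A_j|). \tag{4.1}$$

Let $u_W\in A_i$ and $v_W\in A_j$ be the points just before and just after $W$.

If $l$ lies in a run, let $A'_l$ be $A_l$ with the windows removed. This keeps at least half of $A_l$. For other $l$, let $A'_l=A_l$. The *block* of a run is the union of its sets $A'_l$. Blocks and windows are called *regions*, and they partition $\{1,\dots,N\}$. The *leader* of a block is the index of a longest $A_l$ in its run. The leader of the window of $(i,j)$ is $i$.

**Plans.** A *plan* $\mathcal P$ divides each block into intervals called *pieces*. It divides each window into a prefix, zero or more pieces, and a suffix. The prefix and suffix may be empty, and they do not count as pieces. They will inherit the levels used at $u_W$ and $v_W$.

To make the regions independent, the window pays as if these inherited levels were $a_i$ and $a_j$, and the neighboring blocks pay for the discrepancy. Define

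$$\gamma_P=\|y-a\|_P^2+\varepsilon|P|\,|\bar y_P-a|^2,$$

where $a=a_i$ for a prefix $P$ and $a=a_j$ for a suffix, and $\gamma_\emptyset=0$. Let $w_t$ be the sum of $2|W|/\varepsilon$ over the windows with $t\in\{u_W,v_W\}$. For an interval $J$, completing the square defines $\kappa_J$ and $z_J$ through

$$\sum_{t\in J}\big(|y_t-c|^2+w_t|g_t-c|^2\big)=\kappa_J+\omega_J|z_J-c|^2,\qquad \omega_J=\sum_{t\in J}(1+w_t).$$

The cost of a plan with level set $L$ is

$$\Psi(\mathcal P,L)=\sum_{\text{pieces }J}\big(\kappa_J+\omega_J\,\rho(z_J,L)^2\big)+\sum_P\gamma_P. \tag{4.2}$$

A region is *idle* if its pieces are exactly the sets $A'_l$ that it contains. Otherwise it is *active*.

**Anchors and views.** Compute a constant factor approximation of $k$-means for the points $g_1,\dots,g_N$, and round its centers to $\mathbb Z^p$. The *anchor* $x_i$ is a rounded center nearest to $a_i$. The anchor $x_B$ of a region $B$ is that of its leader.

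Given a shift $\zeta\in\{0,\dots,2^H-1\}^p$, the *cells* of height $h\in\{0,\dots,H\}$ are the sets $\zeta+2^hv+\{0,\dots,2^h-1\}^p$ with $v\in\mathbb Z^p$. The *tiles* of such a cell are its subcells of side $\max(1,\eta^22^h)$. For $L\subset\mathbb Z^p$, the *pattern* of a cell records which of its tiles meet $L$. The *view* of an anchor $x$ is the list of patterns of the $H+1$ cells containing $x$.

The view determines two bounds

$$\rho_x^-(z)\le\rho(z,L)\le\rho_x^+(z).$$

Here $\rho_x^+(z)$ is the least value of $\max_{c\in U}|z-c|$ over the occupied tiles $U$ of the view, or $\infty$ if there are none. The number $\rho_x^-(z)$ is the distance from $z$ to the lattice points that lie in no empty tile of the view. Put $\phi^\pm(J,x)=\kappa_J+\omega_J\rho_x^\pm(z_J)^2$ and

$$\widetilde\Psi(\mathcal P,L)=\sum_{l=1}^n\phi^+(A'_l,x_l)+\sum_P\gamma_P+\sum_{B\text{ active}}\Big[\sum_{\text{pieces }J\subset B}\phi^+(J,x_B)-\sum_{A'_l\subset B}\phi^-(A'_l,x_B)\Big]. \tag{4.3}$$

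With exact distances in place of $\rho^\pm$, this expression equals $\Psi$. Hence $\widetilde\Psi\ge\Psi$. Because of the subtraction, a region relies on the single view from $x_B$ only when it departs from the first pass. We will show that few regions need to do so.

> **Algorithm 1** Multiscale Dynamic Programming
>
> **Input:** data $y$, budgets $s,k$, price $\lambda$, error scale $D>0$, parameter $\varepsilon$.
>
> 1. Compute $g=g_\lambda$. Multiply $y,g$ by a power of two, and $\lambda,D$ by its square, so that $N\le\varepsilon^2D<4N$.
> 2. Compute the anchors.
> 3. For every $(o,\theta,\zeta)$, minimize $\widetilde\Psi(\mathcal P,L)$ over sets $L\subset\mathbb Z^p$ with $|L|\le k$ and plans with at most $s+C_0\varepsilon D/\lambda$ pieces, where $C_0$ is the constant of Theorem 4.1.
> 4. Take the best pair $(\mathcal P,L)$ found. Give each piece $J$ the level nearest to $z_J$, each prefix the level at $u_W$, and each suffix the level at $v_W$.
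>
> **Output:** the resulting signal $\hat f$, in the original scale.

**Details of Main Steps in Algorithm 1**

- **Step 2.** A deterministic polynomial time algorithm approximates $k$-means within an absolute constant (Jain and Vazirani, 2001).

- **Step 3, enumeration.** For fixed $o$, the windows are disjoint and grow with $\theta$. Thus only $N+1$ values of $\theta$ need to be tried.

- **Step 3, recursion in time.** Attach each term of (4.3) to its anchor, and each $\gamma_P$ to the anchor of its window. Let $F_x(V,j)$ be the least total attached to $x$ when its view is $V$ and its regions have $j$ pieces altogether. For one region, we compare the idle option with the usual segmentation recursion applied to the active cost. That recursion may also return idle pieces, which is harmless because the bracket in (4.3) is then nonnegative. The regions of $x$ are combined by min-plus convolution in $j$. Each $F_x(V,j)$ therefore takes polynomial time.

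- **Step 3, recursion in value.** Let $Q$ be a cell and let $V$ prescribe patterns for $Q$ and its ancestors. Define $T(Q,V,j,\kappa)$ as the least value of $\sum_{x\in Q}F_x(V_x,j_x)$, over counts with $\sum j_x=j$ and over sets of $\kappa$ levels in $Q$ that give $Q$ its prescribed pattern. Here $V_x$ uses the actual patterns up to $Q$ and those of $V$ above it.

  At height zero, the pattern determines the set. At a higher cell, we minimize the sum of the children's entries over all divisions of $j$ and $\kappa$, and over all patterns of the children that induce the pattern of $Q$. Only the at most $N$ top cells that contain an anchor affect a view. They are combined by one more convolution.

**Theorem 4.1.** *There are $C_0,\varepsilon_0>0$, depending only on $p$, such that the following holds for $\varepsilon\le\varepsilon_0$. Algorithm 1 runs in time $N^{2^{O(\varepsilon^{-5})}}$. If $f\in\mathcal S(s,k)$ and*

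$$\max\big\{\|f-g\|^2,\ \lambda(s-n),\ \min(\lambda n,\|y-g\|^2)\big\}\le D, \tag{4.4}$$

*then $\hat f$ has at most $k$ levels and at most $s+C_0\varepsilon D/\lambda$ segments, and*

$$\|y-\hat f\|^2\le\|y-f\|^2+C_0\varepsilon D.$$

*Proof.* See Appendix A. ∎

We say that the algorithm is run *with accuracy* $\delta$ when $\varepsilon=\min(\varepsilon_0,\delta/C_0)$. For a suitable price $\lambda$, the surplus segments can be removed at little cost. This gives our main algorithmic result.

**Theorem 4.2** (Approximation scheme). *Fix $p$. Given $y,s,k$ and $\varepsilon\in(0,1)$, a deterministic algorithm finds in time $N^{2^{O(\varepsilon^{-10})}}$ a signal $\hat f\in\mathcal S(s,k)$ with*

$$\|y-\hat f\|^2\le(1+\varepsilon)\,\mathrm{OPT}(s,k).$$

*Proof.* See Appendix B. ∎

## 5 Model selection criterion and oracle inequality

For noisy data the residual in (2.2) is of order $N\sigma^2$, so a relative error on the criterion could swamp the penalty. The error in Theorem 4.1 is measured by $D$ instead, and $D$ can be taken of the order of the penalty.

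**Theorem 5.1.** *Given scalar data and $\varepsilon\in(0,1)$, a deterministic algorithm finds in time $N^{2^{\mathrm{poly}(1/\varepsilon)}}$ a model $\hat m$ with*

$$\mathrm{Crit}(\hat m)\le\min_{m:\ d''_m\le N/3}\Big\{\|y-\hat f_m\|^2+(1+\varepsilon)\,\sigma^2K\,\mathrm{pen}(m)\Big\}.$$

*Proof.* See Appendix C. ∎

The range $d''_m\le N/3$ contains the regime $d''_m=o(N/\ln N)$ in which Mazhar et al. prove consistency.

We can also estimate the best description of an arbitrary signal by $s$ segments and $k$ levels, using an estimator that has this form itself.

**Corollary 5.1** (Oracle inequality). *Let $Y=f^*+\xi$, where $f^*\in\mathbb R^N$ is arbitrary and $\xi\sim\mathcal N(0,\sigma^2I_N)$ with $\sigma$ known. For fixed $\varepsilon\in(0,1)$ there is a polynomial time estimator $\hat f\in\mathcal S(s,k)$ such that, with probability at least $1-1/N$,*

$$\|\hat f-f^*\|\le(1+\varepsilon)\min_{f\in\mathcal S(s,k)}\|f-f^*\|+35\,\sigma\sqrt{s\ln N}.$$

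*Proof.* See Appendix C. ∎

## 6 Lower bounds for scalar data

In Example 1, a stretch of data can be shortened in two ways that call for different levels. We turn this into a chain of $O(\ln N)$ constant intervals that can be shortened cheaply exactly when one of two prescribed levels is available. Such chains encode the edges of a vertex cover instance.

**Theorem 6.1.** *There is $c>0$ such that both of the following are NP-hard for $p=1$:*

- *finding $f\in\mathcal S(s,k)$ with $\|y-f\|^2\le(1+c/\ln N)\,\mathrm{OPT}(s,k)$;*
- *finding a model $\hat m$ with $\mathrm{Crit}(\hat m)\le(1+c/\ln N)\min_m\mathrm{Crit}(m)$, given $y$ and $\sigma^2K$.*

*Proof.* See Appendix D. ∎

The exponential time hypothesis (Impagliazzo and Paturi, 2001) implies that 3-SAT on $v$ variables cannot be solved in time $2^{o(v)}$.

**Corollary 6.1.** *Under the exponential time hypothesis, neither problem has a $(1+\varepsilon)$-approximation running in time $N^{2^{o(1/\varepsilon)}}$.*

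*Proof.* With $\varepsilon=c/\ln N$, such an algorithm would solve an NP-hard problem in time $\exp(N^{o(1)})$. The instances of Appendix D have bit length polynomial in $N$, so 3-SAT would be solved in time $\exp(v^{o(1)})$. ∎

## 7 Conclusions

Segmentation and scalar clustering are each solvable exactly, but their combination is NP-hard. In fixed dimension it can nevertheless be approximated to any fixed accuracy, both under exact budgets and under the Bayesian criterion.

Algorithm 1 is not meant for practical use, and Corollary 6.1 shows that no scheme can be fast at high accuracy on all inputs. Two questions remain. One is the correct power of $1/\varepsilon$ in the double exponential for (2.1), which lies between $1$ and $10$. The other is the best constant ratio in unbounded dimension, which is the setting of kernel methods.

## Appendix

### Appendix A: Multiscale Dynamic Programming

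Throughout this appendix $f$ satisfies (4.4), and the data are scaled as in Step 1. Suppose that $\|h-g\|^2\le CD$ and that $\mathcal J$ is a family of at most $C(n+s)$ disjoint intervals. Lemma 3.1(b) and the bound $\lambda(n+s)\le2\lambda n+D$ give

$$\sum_{J\in\mathcal J}|J|\,|\bar y_J-\bar h_J|^2\le2\min\big(2\lambda|\mathcal J|,\|y-g\|^2\big)+2\|h-g\|^2\le CD. \tag{A.1}$$

We first show that $f$ may be assumed to share all but a few of its change points with $g$.

**Lemma A.1.** *There is $f^\circ\in\mathcal S(s,k)$, with level set $L^\circ\subset\mathbb Z^p$, such that*

$$\|f^\circ-g\|^2\le CD,\qquad \|y-f^\circ\|^2\le\|y-f\|^2+C\varepsilon D,\qquad |\mathcal C(f^\circ)\triangle\mathcal C(g)|\le \frac{CD}{\varepsilon^2\lambda}.$$

*Proof.* Rounding the levels to $\mathbb Z^p$ moves $f$ by at most $\sqrt{pN}\le C\varepsilon\sqrt D$. By (A.1), applied to the segments of $f$, the residual grows by at most $C\varepsilon D$. We keep the name $f$ for the rounded signal.

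For $i<n$, let $\ell_i=\min(|A_i|,|A_{i+1}|)$ and $I_i=\{t:|t-t_i|<\varepsilon^2\ell_i\}$. These sets are disjoint. If $f$ has no change point in $I_i$, then it takes one value on at least $\varepsilon^2\ell_i$ points of each of $A_i$ and $A_{i+1}$. Lemma 3.1(a) then gives $\|f-g\|^2_{A_i\cup A_{i+1}}\ge\varepsilon^2\lambda/2$. This can happen for at most $CD/(\varepsilon^2\lambda)$ indices.

In every other $I_i$, mark one change point $t'_i$ of $f$. Since $s-n\le D/\lambda$, at most $CD/(\varepsilon^2\lambda)$ change points of $f$ remain unmarked. Call $i$ *regular* if $t'_i$ exists and $A_i\cup A_{i+1}$ contains no unmarked change point. All but $CD/(\varepsilon^2\lambda)$ indices are regular. Define $f^\circ$ by moving $t'_i$ to $t_i$ for every regular $i$. The sequence of levels is unchanged, and the third claim follows.

For regular $i$, let $c$ and $c'$ be the values of $f$ on the two sides of $t'_i$. They are taken on at least half of $A_i$ and of $A_{i+1}$, respectively. Put $e_i=|c-a_i|+|c'-a_{i+1}|$, and let $J_i$ be the interval affected by the move. Since $|J_i|\le\varepsilon^2\ell_i$,

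$$\sum_i|J_i|e_i^2\le C\varepsilon^2D.$$

On $J_i$ we have $|f^\circ-g|\le e_i$, which proves the first claim. Lemma 3.1(c) and the triangle inequality give

$$|\bar y_{J_i}-\bar f^\circ_{J_i}|\le|\bar y_{J_i}-\bar f_{J_i}|+e_i.$$

Square this, multiply by $|J_i|$ and sum. The Cauchy–Schwarz inequality and (A.1) give the second claim. ∎

By (4.1), the weights satisfy

$$\sum_{t\in A_l}(1+w_t)\le4|A_l|/\varepsilon. \tag{A.2}$$

**Lemma A.2.** *Every region $B$ with leader $i$ satisfies*

$$\sum_{t\in B}(1+w_t)|g_t-a_i|^2\le5\varepsilon^2R\lambda.$$

*Proof.* Suppose that $\{i,\dots,j\}$ lies in one group and contains no strong pair. We show by induction on $j-i$ that $\ell=\min(|A_i|,|A_j|)$ satisfies

$$\ell\,|a_i-a_j|^2\le(16qM)^{j-i}\lambda. \tag{A.3}$$

Since $(i,j)$ is not strong, either $\ell|a_i-a_j|^2<4M\lambda$, or some $l$ strictly between $i$ and $j$ has $|A_l|\ge\ell/(4qM)$. In the second case, induction bounds both $\ell|a_i-a_l|^2$ and $\ell|a_l-a_j|^2$ by $4qM(16qM)^{j-i-1}\lambda$. This proves (A.3).

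Put $R_0=(16qM)^q$, so that $\varepsilon^2R=qMR_0/\varepsilon$. A run contains no strong pair, and its leader $i$ has the longest segment. Hence $|A_l||a_l-a_i|^2\le R_0\lambda$ throughout the run, and (A.2) proves the lemma for blocks.

For a bridge $(i,j)$, neither $\{i,\dots,j-1\}$ nor $\{i+1,\dots,j\}$ contains a strong pair. Each intermediate $A_l$ is shorter than $A_i$ and $A_j$. By (A.3), both $|A_l||a_l-a_i|^2$ and $|A_l||a_l-a_j|^2$ are at most $R_0\lambda$. It follows that $b_{ij}|a_i-a_j|^2\le4qR_0\lambda$, and therefore

$$\|g-a_i\|_W^2\le qR_0\lambda+4qMR_0\lambda.$$

Since $w_t=0$ on $W$, the lemma follows. ∎

**Lemma A.3.**

(a) *Step 4 turns any pair $(\mathcal P,L)$ into a signal with residual at most $\Psi(\mathcal P,L)$ and with no more segments than $\mathcal P$ has pieces.*

(b) *For some $(o,\theta)$ there is a plan $\mathcal P^\circ$ with at most $s+\min(n,C\varepsilon D/\lambda)$ pieces and at most $CD/(\varepsilon^2\lambda)$ active regions, such that*

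$$\Psi(\mathcal P^\circ,L^\circ)\le\|y-f^\circ\|^2+C\varepsilon D.$$

*Proof.* (a) Prefixes and suffixes extend adjacent pieces, so they create no segment. If $P$ has nominal value $a$ and receives the level $c$, then

$$\|y-c\|_P^2=\|y-a\|_P^2+|P|\big(|\bar y_P-c|^2-|\bar y_P-a|^2\big)\le\gamma_P+\frac{2|W|}{\varepsilon}|c-a|^2.$$

The last term is the one paid at $u_W$ or $v_W$ in (4.2).

(b) Divide each block at the change points of $f^\circ$. In a window $W$, let the prefix be the part in the segment of $f^\circ$ containing $u_W$. Let the suffix be the part of the remainder in the segment containing $v_W$. The segments between them are the pieces.

A block can be active only if a point of $\mathcal C(f^\circ)\triangle\mathcal C(g)$ lies in it before its last point. A window can be active only if such a point lies in $\{u_W,\dots,v_W-1\}$. These sets of positions are disjoint, so Lemma A.1 bounds the number of active regions.

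Let $X$ be the number of cuts $t_i\notin\mathcal C(f^\circ)$. Put $e(t)=|f^\circ_t-g_t|^2$ and

$$Z=\sum_{\text{bridges }(i,j)}\theta b_{ij}\big(e(u_W)+e(v_W)\big).$$

Two consecutive pieces lie in the same segment of $f^\circ$ only across a cut counted by $X$, or across a window with $f^\circ_{u_W}=f^\circ_{v_W}$. Such a window contributes at least $b_{ij}|a_i-a_j|^2/2\ge\lambda/2$ to $Z$. There are fewer than $n$ cuts and windows in all. The number of pieces is thus at most $s+\min(n,X+2Z/\lambda)$.

By (4.1), $\sum_tw_te(t)\le6Z/\varepsilon$. If $f^\circ=c$ on a prefix or suffix $P$ with nominal value $a$, then

$$\gamma_P-\|y-c\|_P^2\le3\varepsilon|P|\,|\bar y_P-c|^2+3\varepsilon^{-1}|P|\,|c-a|^2.$$

Summing and using (A.1) and (4.1), we obtain

$$\Psi(\mathcal P^\circ,L^\circ)\le\|y-f^\circ\|^2+C\varepsilon D+CZ/\varepsilon.$$

Now choose $o$ uniformly and, independently, choose $\theta$ with density $1/(\theta\ln M)$ on $[1,M]$. Lemma A.1 gives $\mathbb EX\le CD/(q\varepsilon^2\lambda)\le C\varepsilon D/\lambda$. Given $o$, each bridge satisfies

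$$\mathbb E\big[\theta b_{ij}\,e(u_W)\big]=\frac1{\ln M}\int_{b_{ij}}^{Mb_{ij}}e(t_i-\lfloor x\rfloor)\,dx\le\frac{\|f^\circ-g\|_{A_i}^2}{\ln M},$$

and likewise at $v_W$. Each index is an end of at most two bridges, so $\mathbb EZ\le C\varepsilon^2D$. Some $(o,\theta)$ therefore has $\lambda X+Z/\varepsilon\le C\varepsilon D$, which proves (b). ∎

The next lemma adapts the treatment of badly cut centers in Cohen-Addad et al. (2021). It controls distances from both sides, as (4.3) requires.

**Lemma A.4.** *Put $r_x=\rho(x,L^\circ)$, and assume $r_x\le\eta2^{H-1}$ for every anchor $x$. Let $\zeta$ be uniform. There is a set $L=L(\zeta)\subset\mathbb Z^p$ with $|L|\le k$ such that, for every anchor $x$ and every $z$ with $r:=|z-x|+r_x\le\eta2^{H-1}$,*

$$\mathbb E\,\rho(z,L)^2\le\rho(z,L^\circ)^2+C\eta r^2,\qquad \mathbb E\big[\rho_x^+(z)^2-\rho_x^-(z)^2\big]\le C\eta r^2.$$

*Proof.* For $0\le b\le\eta2^H$, consider the cell containing $x$ of the least height $h\ge0$ with $2^h\ge b/\eta$. Its tiles have diameter at most $2\sqrt p\,\eta b$, since tiles of side one are single points. Call $(x,b)$ *split* if this cell misses a lattice point within distance $b$ of $x$. A union bound over the coordinates shows that this has probability at most $2p\eta$.

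Map each anchor to a nearest point of $L^\circ$. Pair each point in the image with a closest anchor mapped to it. Pair the remaining anchors and points arbitrarily, until one of the two sets is exhausted. Call an anchor *bad* if $(x,2r_x)$ is split. Form $L$ from $L^\circ$ by deleting the partners of the bad anchors and then inserting all bad anchors.

Both sets have at most $k$ elements, so $|L|\le k$. The pairing does not depend on $\zeta$, so each point of $L^\circ$ is deleted with probability at most $2p\eta$.

Every anchor satisfies $\rho(x,L)\le2r_x$. Indeed, if the point to which $x$ is mapped was deleted, then an anchor within $r_x$ of that point was inserted. Moreover, for every $\zeta$,

$$\rho(z,L)\le\rho_x^+(z)\le Cr. \tag{A.4}$$

If $x$ is bad, this holds because $\{x\}$ is an occupied tile of its view. Otherwise the view has a tile of diameter at most $C\eta r_x$ that contains a level within $2r_x$ of $x$.

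The first claim follows from (A.4), since a fixed nearest point to $z$ in $L^\circ$ survives with probability at least $1-2p\eta$.

For the second claim, the lattice points attaining $\rho(z,L)$ and $\rho_x^-(z)$ lie within $|z-x|+\rho(z,L)\le2r$ of $x$. If $(x,2r)$ is not split, both lie in the corresponding cell, and their tiles in that cell are occupied. Then $\rho_x^+(z)-\rho_x^-(z)\le C\eta r$. In the split case, which has probability at most $2p\eta$, we use (A.4). ∎

*Proof of Theorem 4.1.* A cell has at most $\eta^{-2p}=2^{O(\varepsilon^{-5})}$ tiles, and $H=O(\ln N+\varepsilon^{-5})$. The number of views is therefore at most

$$2^{\eta^{-2p}(H+1)}=N^{2^{O(\varepsilon^{-5})}}.$$

The numbers of shifts, relevant cells and transitions obey a bound of the same form. This gives the running time.

Fix $(o,\theta)$ and $\mathcal P^\circ$ as in Lemma A.3(b). Each term $\phi^\pm(J,x_i)$ of (4.3) comes with an index $i$, which is either $l$ in the first sum or the leader of an active region. For such a term, put $r=|z_J-x_i|+r_{x_i}$. We claim that

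$$\sum_{\text{terms}}\omega_Jr^2\le CRD. \tag{A.5}$$

We have $r\le|z_J-a_i|+2|a_i-x_i|+\rho(a_i,L^\circ)$. The choice of anchors gives

$$\sum_i|A_i|\big(|a_i-x_i|^2+\rho(a_i,L^\circ)^2\big)\le C\|f^\circ-g\|^2+CN\le CD.$$

By (4.1) and (A.2), the terms with index $i$ have total weight at most $Cq|A_i|/\varepsilon$. The last two summands of $r$ thus contribute at most $CqD/\varepsilon$ to (A.5). For the first summand, convexity gives

$$\omega_J|z_J-a_i|^2\le2|J|\,|\bar y_J-\bar g_J|^2+2\sum_{t\in J}(1+w_t)|g_t-a_i|^2.$$

The intervals $J$ form three families, each of at most $n+s$ disjoint intervals. By (A.1), the first part sums to at most $CD$. The second part vanishes for the terms $\phi^+(A'_l,x_l)$. By Lemma A.2 it sums to at most $20\varepsilon^2R\lambda$ in each active region, and there are at most $CD/(\varepsilon^2\lambda)$ of those. This proves (A.5).

Since $\omega_J\ge1$, every term has $r^2\le CRN/\varepsilon^2$. Hence $r\le\eta2^{H-1}$ when $\varepsilon_0$ is small enough. Every anchor occurs in some term, so Lemma A.4 applies. It yields

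$$\mathbb E\,\widetilde\Psi(\mathcal P^\circ,L)\le\mathbb E\,\Psi(\mathcal P^\circ,L)+C\eta RD\le\Psi(\mathcal P^\circ,L^\circ)+C\eta RD\le\|y-f\|^2+C\varepsilon D.$$

Some shift attains this bound, and $\mathcal P^\circ$ is admissible in Step 3 when $C_0$ is large enough. The theorem follows from $\Psi\le\widetilde\Psi$ and Lemma A.3(a). ∎

### Appendix B: Restoring the Budget on Segments

**Lemma B.1.** *Suppose that $\mathrm{seg}(h)\ge\mathrm{seg}(G)+w$ and that $r$ is an integer with $1\le r\le w/2$. Then there is a signal $h'$, using only levels of $h$, with*

$$\mathrm{seg}(h')\le\mathrm{seg}(h)-r,\qquad \|h'-h\|^2\le\frac{8r}{w}\|h-G\|^2.$$

*It can be found in polynomial time.*

*Proof.* Regard signals as step functions on $(0,N]$. The midpoints of consecutive segments of $h$ bound disjoint open intervals. At least $w$ of these intervals contain no jump of $G$.

Take one of them, and let $J,J'$ be its two segments, with levels $c,c'$. The integral of $|h-G|^2$ over it is at least $\frac14\min(|J|,|J'|)|c-c'|^2$. This is a quarter of the squared change caused by giving the shorter segment the level of the longer one.

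By parity, at least $w/2$ of these pairs of segments are mutually disjoint. Apply the operation to the $r$ cheapest of them. ∎

*Proof of Theorem 4.2.* If $y\in\mathcal S(s,k)$, return $y$. Otherwise every feasible signal gives the same value to two unequal observations. Then $\mathrm{OPT}=\mathrm{OPT}(s,k)$ lies between $\frac12\min_{y_t\ne y_{t'}}|y_t-y_{t'}|^2$ and $\|y\|^2$. By trying polynomially many powers of two and keeping the best feasible result, we may assume that we know $E\in[\mathrm{OPT},2\,\mathrm{OPT}]$.

Let $w(\lambda)=s-\mathrm{seg}(g_\lambda)$. Comparing $g_\lambda$ with an optimal signal $f$ gives

$$\|y-g_\lambda\|^2\le E+\lambda w(\lambda). \tag{B.1}$$

Take the first $\lambda$ in the sequence $E/N,2E/N,4E/N,\dots$ for which $\lambda\ge E$ or $2\lambda w(2\lambda)>E$. Then $\lambda w(\lambda)\le E$. By (B.1), $\|y-g_\lambda\|^2\le2E$ and $\|f-g_\lambda\|^2\le6E$. Hence (4.4) holds with $D=6E$.

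Run Algorithm 1 with accuracy $\delta\le1/24$. Its output $h$ has at most $k$ levels and $s+r$ segments, where

$$r\le6\delta E/\lambda,\qquad \|y-h\|^2\le\mathrm{OPT}+6\delta E.$$

If $r\le0$, return $h$.

Otherwise $\lambda<E$, so $w:=w(2\lambda)>E/(2\lambda)$ and $r\le w/2$. Let $G=g_{2\lambda}$. Both $\|y-G\|^2$ and $\|y-h\|^2$ are at most $4\lambda w$, and so $\|h-G\|^2\le16\lambda w$. Lemma B.1 gives $h'\in\mathcal S(s,k)$ with

$$\|h'-h\|^2\le128\lambda r\le768\,\delta E.$$

The triangle inequality yields $\|y-h'\|^2\le(1+C\sqrt\delta)\,\mathrm{OPT}$. Take $\delta=c\varepsilon^2$. ∎

### Appendix C: Model Selection Criterion and Oracle Inequality

We write $\vartheta=\sigma^2K$. Since $\binom Nd\ge(N/d)^d$, every model with $d''_m\ge1$ satisfies

$$\mathrm{pen}(m)\ge2d''_m\ln(eN/d''_m). \tag{C.1}$$

*Proof of Theorem 5.1.* The algorithm returns the best model in a list. The list contains the constant model and at most two candidates for each pair $1\le d'\le d''\le N/3$. Since $\mathrm{pen}\ge\ln2$, it is enough to evaluate penalties to within $c\varepsilon$. Fix a model $m$ with these dimensions, and put $s=d''+1$, $k=d'+1$ and $f=\hat f_m$.

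*First candidate.* A model whose $n$ segments are all separate clusters has penalty at most $C_1n\ln(eN/n)$, for an absolute constant $C_1$. This is at most $C_1(n+s)\ln(eN/s)$, as one sees by treating $n\le s$ and $n>s$ separately. Choose a rational $\lambda$ between $2C_1\vartheta\ln(eN/s)$ and $3C_1\vartheta\ln(eN/s)$. By (C.1), $\lambda s\le C\vartheta\,\mathrm{pen}(m)$.

The first candidate is the partition into the segments of $g=g_\lambda$. If its criterion is at most $\mathrm{Crit}(m)$, we are done. Otherwise

$$\lambda(n-s)\le\|y-f\|^2-\|y-g\|^2\le\lambda(n+s)/2,$$

where the left inequality is the optimality of $g$. Thus $n\le3s$. By Lemma 3.1(b),

$$\|f-g\|^2=\|y-f\|^2-\|y-g\|^2+2\langle y-g,f-g\rangle\le2\lambda s+2\sqrt{8\lambda s}\,\|f-g\|.$$

Hence (4.4) holds with $D=36\lambda s$.

*Second candidate.* Let $\delta\le1/4$ and $r=\lfloor\delta d''\rfloor$. Run Algorithm 1 with this $D$ and accuracy $\delta/72$. Its output has at most $d''+r$ change points, at most $d'+1$ levels, and residual at most $\|y-f\|^2+C\delta\vartheta\,\mathrm{pen}(m)$.

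The penalty is not monotone in the number of clusters, so we adjust that number. Put $j=d''-d'$. Let $b=d'$ if $j\ge\sqrt\delta\,d''$, and let $b=d'+r$ otherwise. Start from the partition into level sets of the output. Detach segments as new clusters until there are $b+1$ clusters or every segment is a cluster. Refitting cannot increase the residual. The resulting model $m'$ satisfies

$$d''_{m'}\le d''+r\le N/2,\qquad d'_{m'}\le b,\qquad S(d''_{m'},d'_{m'})\le S(d''+r,b).$$

If $j\ge\sqrt\delta\,d''$, then (3.1) gives

$$\ln\frac{S(d''+r,b)}{S(d'',d')}\le2r\ln d'\le2\sqrt\delta\,j\ln d'\le2\sqrt\delta\,\ln S(d'',d').$$

Otherwise $r\le d''/2\le d'$, and (3.1) gives

$$\ln\frac{S(d''+r,b)}{S(d'',d')}\le\ln\Big[2^j\tbinom{2d''}{j}\Big]\le C\delta^{1/4}d''.$$

The rest of the penalty is nondecreasing in both dimensions up to $N/2$. Between $(d',d'')$ and $(b,d''+r)$ it grows by at most $Cr\ln(eN/d'')$. By (C.1), $\mathrm{pen}(m')\le(1+C\delta^{1/4})\,\mathrm{pen}(m)$. Take $\delta=c\varepsilon^4$. ∎

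*Proof of Corollary 5.1.* Round $Y$ to rationals within $\sigma/(200N)$, and absorb the rounding error into $\xi$. Take a rational $\lambda$ between $24.5\,\sigma^2\ln N$ and $25\,\sigma^2\ln N$. By a union bound, with probability at least $1-1/N$ every interval satisfies $|\sum_{t\in J}\xi_t|^2\le\lambda|J|/4$. On this event,

$$|\langle\xi,u\rangle|\le\tfrac12\sqrt{\lambda\,\mathrm{seg}(u)}\,\|u\|\quad\text{for every signal }u. \tag{C.2}$$

Compute the first pass $g$ of $Y$ at price $\lambda$. Let $\hat f$ be the output of Theorem 4.2 on the data $g$, with parameter $\varepsilon/4$. Let $f$ be a nearest point to $f^*$ in $\mathcal S(s,k)$, and write $\alpha=\|\hat f-f^*\|$, $\beta=\|f-f^*\|$ and $x=\sqrt{\lambda s}$.

The optimality of $g$ and (C.2) give

$$\|g-f^*\|^2\le\beta^2+\lambda(s-n)+\sqrt{\lambda(n+s)}\,\|g-f\|\le\beta^2+2x^2+\tfrac14\|g-f\|^2.$$

Hence $\|g-f\|^2\le8(\beta^2+x^2)$. Since $g-f^*=\xi-(Y-g)$, Lemma 3.1(b) and (C.2) yield

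$$\alpha^2-\beta^2=\|g-\hat f\|^2-\|g-f\|^2+2\langle g-f^*,\hat f-f\rangle\le2\varepsilon(\beta^2+x^2)+6x(\alpha+\beta).$$

Therefore $(\alpha-3x)^2\le((1+\varepsilon)\beta+4x)^2$, and so $\alpha\le(1+\varepsilon)\beta+7x$. ∎

### Appendix D: Lower Bounds

The notation of this appendix is independent of Section 4. Let $\tau$ be the size of a minimum vertex cover of a graph. We use the following result of Berman and Karpinski (1999). There is $\beta>0$ such that, given a graph of maximum degree three and an integer $\tau_0$, it is NP-hard to distinguish $\tau\le\tau_0$ from $\tau\ge(1+\beta)\tau_0$.

We may assume that the vertices are $1,\dots,\nu$, that none is isolated, and that $\nu$ is large. There are at most $3\tau$ edges.

**Chains.** The data will be a sequence of constant intervals, called *plateaus*. Let $v_j=2\cdot49^j$ and $\Lambda=2\cdot49^{\lceil\log_7\nu\rceil+2}$. A plateau of *type* $v$ has length $\Lambda/v$.

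In a *chain*, a plateau of type $v$ and value $x$ is followed by one of some type $v'$ and value $x+\sqrt{v+v'}$. The mean of this pair is $x+v/\sqrt{v+v'}$. Fitting the pair by its mean costs exactly $\Lambda$, whatever the types.

For an edge $u<u'$ we use the following chain.

| Type | $2$ | $2$ | $7$ | $2$ | $v_1$ | $\cdots$ | $v_1$ | $2$ | $2$ |
|---|---|---|---|---|---|---|---|---|---|
| Value | $28u-1$ | $28u+1$ | $28u+4$ | $28u+7$ | $28u+17$ | $\cdots$ | $28u'-11$ | $28u'-1$ | $28u'+1$ |

The middle part must rise by $14T$, where $T=2(u'-u-1)$. It is a single plateau if $T=0$. In units of $14$, a step between two plateaus of type $v_j$ has size $7^{j-1}$, and a step between types $v_j$ and $v_{j+1}$ has size $5\cdot7^{j-1}$.

Let the types climb from $v_1$ to $v_J$ and return, where $J\ge1$ is maximal such that these steps total at most $T$. The remainder is less than $10\cdot7^{J-1}$. Its base seven expansion shows that it can be made up by repeating each of these types at most nine more times.

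The chain has the following properties.

- All lengths are integers, and adjacent lengths differ by a factor of at most $49$.
- Every middle step is an odd number of units and $T$ is even. Hence the chain has an odd number $2r+1$ of plateaus, with $r=O(\ln\nu)$.
- The two *end pairs* have means $28u$ and $28u'$.
- All values, and all other means of adjacent pairs, lie in $\frac1{15}\mathbb Z\setminus28\mathbb Z$. Indeed, pairs of unequal types have noninteger means, while the values and the remaining means of the middle part are congruent to $3$ modulo $7$.

**The instance.** Put $c_0=1/5000$. Take $5/c_0$ copies of the chain of each edge, and let $\mu_0$ be the sum of $r$ over all chains. Define

$$F=\big\{x\in\tfrac1{15}\mathbb Z\setminus28\mathbb Z:\ 0<x<28(\nu+\mu_0)\big\}.$$

The data consist of the chains, each followed by a plateau called a *separator*, and then one plateau of value $x$ for each $x\in F$, called a *pin*.

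Let $n_0$ be the total number of plateaus and put $\Gamma=\Lambda n_0^2$. A separator is one point of value $-\Gamma$. A pin has length $n_0^\alpha$, where $\alpha\ge5$ is an integer constant chosen below. For large $\nu$ this length exceeds $900\Gamma$. Put $k_0=|F|+1$. The construction takes polynomial time, and

$$|F|\ge n_0/2,\qquad \mu_0\le n_0\le C\tau\ln\nu,\qquad \ln N\ge\alpha\ln n_0\ge\ln\nu. \tag{D.1}$$

**Lemma D.1.**

(a) *Some signal with exactly $n_0-\mu_0$ segments and exactly $k_0+\tau$ levels has residual $\Lambda\mu_0$.*

(b) *Let $f\in\mathcal S(n_0-\mu,\,k_0+\kappa)$ have residual at most $\Gamma$, where $\mu,\kappa\in\mathbb Z$. Then $\kappa\ge0$ and*

$$\|y-f\|^2\ge\Lambda\mu+c_0\Lambda(\mu-\mu_0+U)_+,\qquad U=5c_0^{-1}(\tau-\kappa)_+.$$

*Proof.* (a) Fix a minimum cover. In each chain, merge $r$ consecutive disjoint pairs, starting from an end whose vertex is in the cover. Fit the pairs by their means and every other plateau exactly. The levels are $-\Gamma$, the points of $F$, and $28u$ for $u$ in the cover. By minimality, every vertex of the cover is used.

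(b) On each plateau, replace $f$ by the best of the values it takes there. This increases neither the residual nor the numbers of segments and levels.

Each pin now has a level at distance less than $1/30$ from its value. These levels are distinct, and they are farther than $1/30$ from $28\mathbb Z$. A separator has a level at most $-\Gamma+\sqrt\Gamma$, which no chain or pin can use. This accounts for $k_0$ levels, so $\kappa\ge0$. It also shows that plateaus are merged only inside chains.

Call a vertex $u$ *selected* if some level lies within $1/30$ of $28u$. At most $\kappa$ vertices are selected. Hence at least $(\tau-\kappa)_+$ edges, and so at least $U$ chains, have no selected end.

Call a segment *cheap* if it consists of exactly two plateaus and is not the end pair of an unselected vertex. A cheap segment costs at least $\Lambda$. A chain has at most $r$ cheap segments, and at most $r-1$ if neither end is selected. There are thus at most $\mu_0-U$ in total.

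We claim that any other segment with $j+1\ge2$ plateaus costs at least $(1+c_0)\Lambda j$. An unselected end pair has length $\Lambda$, so it costs at least $\Lambda+\Lambda/900$.

For a longer segment, add its plateaus from left to right. Suppose that a plateau of length $\ell'$ joins a group of at least two plateaus whose last one has length $\ell$. The group has length at least $50\ell/49$. Since the values increase, the distance from its mean to the new value is at least the last step $\Delta$. The sum of squares about the mean therefore grows by at least

$$\frac{\Delta^2}{49/(50\ell)+1/\ell'}\ge\frac{\Delta^2}{(1-1/2500)(1/\ell+1/\ell')}\ge(1+2c_0)\Lambda.$$

Here we used $1/\ell'\le49/\ell$ and $\Delta^2=\Lambda(1/\ell+1/\ell')$. The claim follows because $2(j-1)\ge j$ for $j\ge2$.

At least $\mu$ boundaries between plateaus lie inside segments, and at least $(\mu-\mu_0+U)_+$ of them lie inside segments that are not cheap. This gives the bound. ∎

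*Proof of Theorem 6.1.* Take $s=n_0-\mu_0$ and $k=k_0+\tau_0$. If $\tau\le\tau_0$, then $\mathrm{OPT}(s,k)\le\Lambda\mu_0$. If $\tau\ge(1+\beta)\tau_0$, then Lemma D.1 and (D.1) give, for small $c$,

$$\mathrm{OPT}(s,k)\ge\min\{\Gamma,\ \Lambda\mu_0+5\Lambda(\tau-\tau_0)\}>(1+c/\ln N)\Lambda\mu_0.$$

This proves the first statement.

For the second, choose a rational $\vartheta=\sigma^2K$ with

$$1+0.4c_0\le2\vartheta\ln N/\Lambda\le1+0.6c_0.$$

Let $m_0$ be the partition into level sets of the signal in Lemma D.1(a). Its penalty is $O(n_0\ln N)$, so $\mathrm{Crit}(m_0)\le C_2\Lambda n_0$, with $C_2\ge1$ independent of $\alpha$.

Suppose that $\mathrm{Crit}(\hat m)\le(1+c/\ln N)\,\mathrm{Crit}(m_0)$, and that $\hat m$ has $n_0-\mu$ segments and $k_0+\kappa$ clusters. For large $\nu$ its residual is at most $\Gamma$, so $\kappa\ge0$. Its penalty is at most $4C_2n_0\ln N$. The right side of (C.1) is increasing and $4C_2n_0\le\sqrt N$, so $d''_{\hat m}\le4C_2n_0$. The dimensions of both $m_0$ and $\hat m$ therefore lie in the triangle

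$$n_0/2\le d'\le d''\le4C_2n_0.$$

In this triangle, a unit step in either dimension changes $\ln S(d'',d')$ by $O(\ln n_0)$. This follows from (3.1) and the bound

$$S(d'',d'+1)\le(d''+1)^{8C_2}S(d'',d').$$

To see this bound, note that a partition into $d'+1$ classes has a class of at most $8C_2$ elements. The partition is determined by that class and by the result of merging it into another one.

Consequently, one more segment adds $2\ln N+O(\ln n_0)$ to the penalty, and one more cluster adds $\ln N+O(\ln n_0)$. The implied constants do not depend on $\alpha$. Fix $\alpha$ large, and sum along a path in the triangle that is monotone in each coordinate. This gives

$$\vartheta\big(\mathrm{pen}(\hat m)-\mathrm{pen}(m_0)\big)=-(1+c')\Lambda(\mu-\mu_0)+c''\Lambda(\kappa-\tau)$$

for some $c'\in[c_0/4,c_0]$ and $c''\in[1/4,1]$. Adding Lemma D.1(b), we obtain

$$\frac{\mathrm{Crit}(\hat m)-\mathrm{Crit}(m_0)}{\Lambda}\ge c_0(\mu-\mu_0+U)_+-c'(\mu-\mu_0)+c''(\kappa-\tau)\ge c'U+c''(\kappa-\tau)\ge\frac{|\kappa-\tau|}{4}.$$

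By (D.1), $|\kappa-\tau|\le4cC_2n_0/\ln N\le Cc\,\tau$. For small enough $c$, the number of clusters of $\hat m$ therefore distinguishes $\tau\le\tau_0$ from $\tau\ge(1+\beta)\tau_0$. ∎
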